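# Copy Complexity of the Threefold Way for Typical Entanglement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yagi, Mochizuki and Gong showed that the entanglement spectrum of a random state with a finite symmetry $G$ splits into Laguerre orthogonal, unitary and symplectic blocks, whose degeneracies reflect symmetry fractionalization. We determine how many copies of the state are needed to observe this structure. We work in their regular-representation setup, with fixed groups and subsystem dimensions $2n\le m\le n^{O(1)}$, and allow every collective measurement that is invariant under local unitaries. Ensembles that differ in $|G|$, or in the number of orthogonal minus symplectic blocks, become distinguishable at order $nm$ copies. For every other pair of distinct ensembles, $n^{4/3-\epsilon}m$ copies give a vanishing advantage, while any number much larger than $n^{4/3}m$ gives a vanishing error. In particular, at $m=2n$, detecting the fractionalization of a unitary symmetry takes $n^{7/3+o(1)}$ copies. This is polynomially more than tomography of the whole state at constant accuracy.

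*Introduction.—* The entanglement spectrum is a standard diagnostic of quantum phases [1]. Its exact double degeneracy in the Haldane phase, for instance, signals a symmetry that acts projectively on a subsystem [2]. Yagi, Mochizuki and Gong [3] carried this picture over to the random states of Page [4]. They proved that a finite symmetry splits the typical entanglement spectrum into independent Laguerre orthogonal, unitary and symplectic ensembles (LOE, LUE and LSE). The types and degeneracies of the blocks are fixed by the fractionalization class.

An entanglement spectrum has to be inferred from many copies of a state [5,6]. One may therefore ask how far this classification can be improved to an operational one. For a density matrix of dimension $n$, tomography at constant accuracy takes $\Theta(n^2)$ copies [7,8]. Spectrum estimation [9] is now known to be cheaper, but only slightly [10–13], while some spectral properties can be tested with $O(n)$ copies [14]. The lower bounds for estimation rest on specially designed hard instances. They do not give the cost of separating two prescribed ensembles that have the same limiting density and differ only in their fluctuations.

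In this Letter, we find that cost for every pair of ensembles in the main theorem of Ref. [3], for unequal subsystems of polynomially related dimensions. There are two thresholds. At the first, which is the cost of pure-state tomography, two integers become visible. Nothing further about the symmetry can be learned from the spectrum until the number of copies grows by another factor $n^{1/3-o(1)}$. Beyond this second threshold, all block types and degeneracies are visible.

*Entanglement spectrum and symmetry.—* We adopt the setup of Ref. [3]. The symmetry is a finite unitary group $G=G_0$, or $G=G_0\rtimes\mathbb Z_2^{\mathcal T}$ with time reversal. Subsystems $a$ and $b$ have dimensions $n$ and $m$. They carry multiples of the regular representation of $G_0$, twisted by a 2-cocycle $\omega$ and its conjugate, and $|\Psi\rangle$ is a uniformly random symmetric state.

By Theorem 1 of Ref. [3], the unnormalized entanglement spectrum is a union of independent blocks $\alpha$. Each has a Dyson index $\beta_\alpha$ and a total degeneracy $D_\alpha$. Let $d_\alpha$ be the dimension of the corresponding projective irreducible representation (irrep) of $G_0$. Without time reversal, $(\beta_\alpha,D_\alpha)=(2,d_\alpha)$. With it, the pair is $(1,d_\alpha)$, $(2,2d_\alpha)$ or $(4,2d_\alpha)$ for the irrep types called $R_+$, $R_0$ and $R_-$ in Ref. [3].

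Block $\alpha$ has size $n_\alpha\times m_\alpha=p_\alpha n\times p_\alpha m$, where $p_\alpha=2D_\alpha/(\beta_\alpha|G|)$. Its $n_\alpha$ distinct levels, scaled to have mean one, have density

$$
\mathcal P\propto\prod_i w_i^{\beta_\alpha(m_\alpha-n_\alpha+1)/2-1}e^{-\beta_\alpha m_\alpha w_i/2}\prod_{i<l}|w_i-w_l|^{\beta_\alpha}. \tag{1}
$$

We call the multiset $\{(\beta_\alpha,D_\alpha)\}$ the *block list*. Two of its functions will matter:

$$
\sum_\alpha\frac{2D_\alpha^2}{\beta_\alpha}=|G|,\qquad
\nu=\sum_\alpha D_\alpha\Big(\frac2{\beta_\alpha}-1\Big). \tag{2}
$$

The first identity restates $\sum_\alpha D_\alpha p_\alpha=1$. The integer $\nu=\sum_{R_+}d_\alpha-\sum_{R_-}d_\alpha$ counts LOE blocks minus LSE blocks, with repetitions. Ref. [3] showed that it can move in only one direction when the unitary symmetry is fractionalized.

*General setup.—* One state $|\Psi\rangle$ is drawn from the ensemble of either $(G,\omega)$ or $(G',\omega')$, and we receive $k$ copies of it. A *spectral test* is an operator $0\le M\le 1$ on these copies that commutes with $(U_a\otimes U_b)^{\otimes k}$ for all local unitaries. Any collective test whose acceptance probability depends only on the entanglement spectrum can be averaged into this form. The optimal advantage is

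$$
\mathcal A(k)=\sup_M\Big|\mathbb E_{G,\omega}\langle\Psi^{\otimes k}|M|\Psi^{\otimes k}\rangle-\mathbb E_{G',\omega'}\langle\Psi^{\otimes k}|M|\Psi^{\otimes k}\rangle\Big|. \tag{3}
$$

Equivalently, $\mathcal A(k)$ is the advantage of unrestricted measurements when the local bases are Haar random and unknown. It is nondecreasing in $k$, and it vanishes identically if the block lists agree.

*Two thresholds for the threefold way.—* Our main result, proved in the Supplemental Materials, is the following.

**Theorem 1.** *Fix $(G,\omega)$, $(G',\omega')$ and a constant $C_0>1$. Let $n\to\infty$ through dimensions allowed for both ensembles, with $2n\le m\le n^{C_0}$.*

*(a) If $k/(nm)\to0$, then $\mathcal A(k)\to0$.*

*(b) If $(|G|,\nu)\ne(|G'|,\nu')$ and $k/(nm)\to\infty$, then $\mathcal A(k)\to1$.*

*(c) If $(|G|,\nu)=(|G'|,\nu')$ and $k\le n^{4/3-\epsilon}m$ for a fixed $\epsilon>0$, then $\mathcal A(k)\to0$.*

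*(d) If the block lists differ and $k/(n^{4/3}m)\to\infty$, then $\mathcal A(k)\to1$.*

*The tests in (b) and (d) act only on the copies of subsystem $a$.*

The central statement is (c). Its proof concerns the Chebyshev modes $F_j$ of the level density, and has two steps.

First, an inequality for coherent states shows that a spectral test responds only to modes of degree at most about $k/(nm)$. Second, all modes of degree up to $n^{1/3-o(1)}$ are jointly close to independent Gaussians. These have variance $|G|/j$, and mean $\nu/j$ for even $j$ and zero for odd $j$. Their law therefore depends on the symmetry only through Eq. (2).

For fixed $j$, such Gaussian limits are classical [15,16]. The quantities $|G|$ and $\nu$ are the weights of the annulus and the Möbius strip in the surface expansion of matrix integrals over a group algebra [17]. The exponent $1/3$ comes from the spectral edge. A polynomial of degree $j$ resolves distances $j^{-2}$ there, and the level spacing is $n^{-2/3}$. The test in (d) accordingly examines the largest entanglement levels.

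*Examples.—* Table I lists some ensembles. The LUE, LOE and LSE have different values of $(|G|,\nu)$, so they separate at order $nm$ copies.

**Table I.** Block lists and the two integers visible at the first threshold.

| $G$ | Fractionalized | Blocks $(\beta,D)$ | $\lvert G\rvert$ | $\nu$ |
|---|---|---|---|---|
| trivial | no | $(2,1)$ | 1 | 0 |
| $\mathbb Z_2^{\mathcal T}$ | no | $(1,1)$ | 2 | 1 |
| $\mathbb Z_2^{\mathcal T}$ | yes | $(4,2)$ | 2 | −1 |
| $\mathbb Z_2\times\mathbb Z_2$ | no | $4\times(2,1)$ | 4 | 0 |
| $\mathbb Z_2\times\mathbb Z_2$ | yes | $(2,2)$ | 4 | 0 |
| $Q_8\times\mathbb Z_2^{\mathcal T}$ | no | $4\times(1,1),\ (4,4)$ | 16 | 2 |
| $\mathbb Z_8\times\mathbb Z_2^{\mathcal T}$ | no | $2\times(1,1),\ 3\times(2,2)$ | 16 | 2 |

For a unitary group, $\nu=0$ for every cocycle. A nontrivial cohomology class has no one-dimensional irrep, so its block list differs from that of the trivial class. Reaching advantage $1/2$ between them therefore takes $n^{4/3+o(1)}m$ copies. For $\mathbb Z_2\times\mathbb Z_2$, one spectrum is exactly doubly degenerate and the other is almost surely nondegenerate.

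Even the presence of an LSE block can be hidden. Half of the levels for $Q_8\times\mathbb Z_2^{\mathcal T}$ belong to an LSE block, and none do for $\mathbb Z_8\times\mathbb Z_2^{\mathcal T}$. This pair still falls under part (c).

*Summary and outlook.—* Spectral tests resolve the threefold way in two stages. They see $|G|$ and $\nu$ at order $nm$ copies, and the rest of the block list only at $n^{4/3+o(1)}m$ copies.

We have not removed the factor $n^{\epsilon}$ in part (c). Equal subsystems, which have a hard spectral edge, are not covered. Neither are groups whose order grows with $n$.

### References

1. H. Li and F. D. M. Haldane, Phys. Rev. Lett. **101**, 010504 (2008).
2. F. Pollmann, A. M. Turner, E. Berg and M. Oshikawa, Phys. Rev. B **81**, 064439 (2010).
3. H. Yagi, K. Mochizuki and Z. Gong, *Threefold Way for Typical Entanglement*, arXiv:2410.11309.
4. D. N. Page, Phys. Rev. Lett. **71**, 1291 (1993).
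5. H. Pichler, G. Zhu, A. Seif, P. Zoller and M. Hafezi, Phys. Rev. X **6**, 041033 (2016).
6. K. Choo, C. W. von Keyserlingk, N. Regnault and T. Neupert, Phys. Rev. Lett. **121**, 086808 (2018).
7. R. O'Donnell and J. Wright, *Efficient quantum tomography*, STOC 2016.
8. J. Haah, A. W. Harrow, Z. Ji, X. Wu and N. Yu, IEEE Trans. Inf. Theory **63**, 5628 (2017).
9. M. Keyl and R. F. Werner, Phys. Rev. A **64**, 052311 (2001).
10. A. Pelecanos, J. Spilecki, E. Tang and J. Wright, arXiv:2607.27117.
11. M. Fanizza, R. O'Donnell and C. Wadhwa, arXiv:2607.29680.
12. Q. Wang, arXiv:2608.02600.
13. A. Bakshi, A. V. Singh and X. Tan, arXiv:2609.30171.
14. R. O'Donnell and J. Wright, *Quantum spectrum testing*, STOC 2015.
15. K. Johansson, Duke Math. J. **91**, 151 (1998).
16. I. Dumitriu and A. Edelman, J. Math. Phys. **47**, 063302 (2006).
17. M. Mulase and J. T. Yu, Ann. Inst. Fourier **55**, 2161 (2005).
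18. A. Bloemendal, L. Erdős, A. Knowles, H.-T. Yau and J. Yin, Electron. J. Probab. **19**, no. 33 (2014); arXiv:1308.5729.
19. P. J. Forrester and E. M. Rains, in *Random Matrix Models and Their Applications*, MSRI Publ. **40**, 171 (2001).
20. J. A. Ramírez, B. Rider and B. Virág, J. Amer. Math. Soc. **24**, 919 (2011).
21. B. Valkó and B. Virág, Invent. Math. **177**, 463 (2009).
22. M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, 2004).
23. V. Bargmann, Commun. Pure Appl. Math. **14**, 187 (1961).
24. Y. Tsuda, J. Phys. A **40**, 793 (2007).
25. Z. Ditzian and V. Totik, *Moduli of Smoothness* (Springer, 1987).
26. G. Lambert, M. Ledoux and C. Webb, Ann. Probab. **47**, 2619 (2019).

---

# Supplemental Materials

We first fix notation and state the random-matrix results that we use. We then prove four auxiliary theorems and deduce Theorem 1.

## I. Definitions

All estimates are for large $n$. Constants $C,c>0$ depend only on fixed parameters, and never on $n$, $m$, $k$ or the test.

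### A. Spectral variables

Put $\phi=\sqrt{n/m}\le1/\sqrt2$ and write each level as

$$w=w(y)=1+\phi^2+\phi y.$$

The full spectrum, with multiplicities, is $y_1\le\dots\le y_n$. Let $d\sigma=\sqrt{4-y^2}\,dy/2\pi$ on $[-2,2]$. Then $d\mu=d\sigma/w$ is the Marchenko–Pastur law, which is the same for all blocks.

Define $T_j(2\cos\theta)=2\cos j\theta$ and $U_j(2\cos\theta)=\sin((j+1)\theta)/\sin\theta$. The $U_j$ are orthonormal for $\sigma$. Square brackets denote divided differences. We use the standard identities

$$
\begin{gathered}
yU_j=U_{j+1}+U_{j-1},\qquad T_j=U_j-U_{j-2},\qquad T_j'=jU_{j-1},\qquad \int U_j\,d\mu=(-\phi)^j,\\
U_j[y,y']=\sum_{a+b=j-1}U_a(y)U_b(y'),\qquad U_aU_b=\sum_{l=0}^{\min(a,b)}U_{a+b-2l}.
\end{gathered}\tag{S1}
$$

The fluctuation measure, the modes and their Gram matrix are

$$
\Xi=\sum_i\delta_{y_i}-n\mu,\qquad F_j=\frac1j\int T_j\,d\Xi,\qquad
\Gamma_{jl}=\frac1n\sum_iw_iU_{j-1}(y_i)U_{l-1}(y_i).
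$$

### B. Known theorems

The following statements concern one block (1) of size $n\times m$, with $m\le n^{O(1)}$ and $m/n$ bounded below by a constant larger than one.

**(K1) Rigidity.** For $\beta=1,2$ and any $\delta',A>0$, the following holds with probability $1-O(n^{-A})$ [18, Theorem 2.10]. Every $y_i$ lies within $n^{\delta'-2/3}\min(i,n+1-i)^{-1/3}$ of the $(i/n)$-quantile of $\mu$.

This extends to $\beta=4$. Indeed, the even-numbered levels $w$ of the $(2n+1)\times(2m+1)$ LOE, multiplied by $1+1/(2m)$, form the $n\times m$ LSE [19]. The change of normalization moves each $y_i$ and each quantile by $O(1/n)$.

**(K2) Soft edge.** The largest values of $n^{2/3}(1+\phi)^{-4/3}(y_i-2)$ converge jointly in law to the points of $\mathrm{Airy}_\beta$. These points are distinct and tend to $-\infty$ [20, Theorem 1.4 and Proposition 3.5]. For $\beta=1,2,4$ the process has a one-point density [22].

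**(K3) Edge to bulk.** As $a\to\infty$, $2\sqrt a\,(\mathrm{Airy}_\beta+a)$ converges in law to the stationary process $\mathrm{Sine}_\beta$ of density $1/2\pi$ [21, Corollary 3]. For $\beta=1,2,4$, its two- and three-point functions are continuous and vanish when two arguments coincide. Its two-point function tends to the squared density at large separation [22].

### C. Rigid spectra

Fix $0<\delta\le1/30$, and put $\Lambda=\lceil n^\delta\rceil$ and $L=2+(\Lambda/n)^{2/3}$. Let $\gamma_i$ be the $(i/n)$-quantile of $\mu$ for $0<i<n$. Set $\gamma_i=-L$ for $i\le0$ and $\gamma_i=L$ for $i\ge n$.

We call an ordered spectrum *rigid* if $\gamma_{i-\Lambda}\le y_i\le\gamma_{i+\Lambda}$ for all $i$. Rigid spectra form a convex set. They satisfy $c\le w_i\le C$ and $\sup_y|\Xi((-\infty,y])|\le\Lambda+1$. Conversely, a spectrum in $[-L,L]$ is rigid if this supremum is at most $\Lambda-1$.

Apply (K1) with $\delta'$ much smaller than $\delta$, and use $\Xi=\sum_\alpha D_\alpha\Xi_\alpha$. This shows that each block, and also the full spectrum, is rigid with probability $1-O(n^{-A})$ for every $A$.

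We will use $K$ modes, always with

$$K^3\Lambda^3=O(n).\tag{S2}$$

Then $L-2\le K^{-2}$. For $1\le a\le2K+1$ and $|y|\le L$,

$$|U_a'(y)|\le\frac{Ca}{|4-y^2|+a^{-2}}.\tag{S3}$$

To see this, differentiate the trigonometric formula to get $|U_a'|\le(a+1)/\sin^2\theta$ on $[-2,2]$. On $[-L,L]$, we have $|U_b|\le C(b+1)$ for $b\le 2K$, so Eq. (S1) gives $|U_a'|\le Ca^3$.

For a rigid spectrum, integration by parts gives $|\int U_a\,d\Xi|\le C\Lambda a\log n$. Combining this with Eq. (S1), we obtain

$$
\Big|\int U_a\,d\Xi\Big|\le\Lambda^2a,\qquad|\Gamma_{jl}-\delta_{jl}|\le\frac{C\Lambda^2jl}{n}\quad(j,l\le K).\tag{S4}
$$

In particular, the $K\times K$ matrix $\Gamma$ satisfies $\Gamma\ge1/2$.

## II. Spectral measurements on coherent states

Identify bipartite vectors with $n\times m$ matrices $W$. For each $N\ge0$, let $M_N$ be a Hermitian operator on the symmetric subspace of $N$ copies that commutes with local unitaries. By Schur–Weyl duality,

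$$\langle W^{\otimes N}|M_N|W'^{\otimes N}\rangle=\Phi_N(W'W^\dagger),$$

where $\Phi_N$ is a conjugation-invariant homogeneous polynomial of degree $N$. We call $\Phi(X)=e^{-\operatorname{Tr}X}\sum_N\Phi_N(X)/N!$ the *symbol*, and we assume that it is entire.

Conversely, every entire invariant function that is real on Hermitian matrices is a symbol. Indeed, a product of traces of powers is realized by a class average of permutations of the copies of $a$.

The next identity is a form of the Bargmann isometry [23].

**Theorem S1.** *Draw $N$ from the Poisson law of mean $\|W\|_2^2$, and measure $M_N$ on $N$ copies of $W/\|W\|_2$. Let $O$ be the outcome and $X=WW^\dagger$. Then*

$$\mathbb E\,O^2=\mathbb E\,|\Phi(X+Z\sqrt X)|^2,\tag{S5}$$

*where $Z$ is an $n\times n$ matrix of independent $\mathcal{CN}(0,1)$ entries. If this quantity is finite, then $\mathbb E\,O=\Phi(X)$.*

*Proof.* Let $Z'$ be a standard complex Gaussian $n\times m$ matrix. Every symmetric tensor $v$ satisfies $\mathbb E|\langle v|Z'^{\otimes N}\rangle|^2=N!\,\|v\|^2$. Holomorphic homogeneous polynomials of different degrees are orthogonal. Hence

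$$
\mathbb E\,O^2=e^{-\|W\|_2^2}\sum_N\frac{\|M_NW^{\otimes N}\|^2}{N!}
=e^{-\|W\|_2^2}\,\mathbb E\big|e^{\operatorname{Tr}Z'W^\dagger}\Phi(Z'W^\dagger)\big|^2 .
$$

Completing the square replaces $Z'$ by $W+Z'$, and $Z'W^\dagger$ has the law of $Z\sqrt X$. The formula for the mean is the definition of $\Phi$. ∎

We apply this with $X=(m/t)\operatorname{diag}(w_i)$, where $t>0$ is a parameter. The mean number of copies is then about $nm/t$. In terms of $Y=\operatorname{diag}(y_i)$, the perturbation in Eq. (S5) reads

$$Y\to Y+E,\qquad E_{il}=Z_{il}\sqrt{tw_l/n}.\tag{S6}$$

Suppose now that $0\le M_N\le1$ for all $N$. The symbol is then entire. Write $u(y)=\Phi(X)\in[0,1]$ and $f_i=\partial u/\partial y_i$. For distinct levels and a nonempty index set $I$, define the divided difference

$$f[I]=\sum_{i\in I}\frac{f_i}{\prod_{l\in I\setminus\{i\}}(y_i-y_l)}.$$

The following is a bound of Bhattacharyya type; compare Ref. [24].

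**Theorem S2.** *If $0\le M_N\le1$ and the levels $w_i$ are positive and distinct, then*

$$\sum_{I\ne\emptyset}(|I|-1)!\;f[I]^2\prod_{i\in I}\frac{tw_i}{n}\le1.\tag{S7}$$

*Proof.* The left side of Eq. (S5) is at most one, and distinct monomials in the entries of $E$ are orthogonal. We keep only the monomials $\varepsilon=E_{i_1i_2}E_{i_2i_3}\cdots E_{i_ri_1}$ with distinct indices. A set $I$ of size $r$ supports $(r-1)!$ of them, each with $\mathbb E|\varepsilon|^2=\prod_{i\in I}tw_i/n$.

To find the coefficient of $\varepsilon$, set all other entries of $E$ to zero. The characteristic polynomial of $Y+E$ becomes

$$\Big(\prod_{i\in I}(z-y_i)-\varepsilon\Big)\prod_{l\notin I}(z-y_l).$$

To first order, a root $y_i$ with $i\in I$ moves by $\varepsilon/\prod_{l\in I\setminus\{i\}}(y_i-y_l)$. The symbol depends only on the eigenvalues, so the coefficient is $f[I]$. ∎

## III. Reduction to low modes

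**Theorem S3.** *Let $0\le M_N\le1$ and $t\le n$. Suppose that $K=\lceil\Lambda^2/\min(t,1)\rceil$ satisfies Eq. (S2). Then any two rigid spectra $y,y'$ satisfy*

$$
|u(y)-u(y')|\le\frac C{\sqrt t}\bigg[\Big(\sum_{j=1}^K|F_j(y)-F_j(y')|^2\Big)^{1/2}+\frac{\Lambda^2K^{5/2}}n\bigg].\tag{S8}
$$

*If $t\ge1$, the same bound holds with the $j$th summand divided by $j$.*

*Proof.* We approximate the gradient of $u$ by a polynomial and then integrate along a segment. In Steps 1 and 2, $y$ is any rigid spectrum with distinct entries.

*Step 1: polynomial approximation.* We construct a polynomial $g$ of degree less than $K$ such that

$$\max_i|f_i-g(y_i)|\le n^{-10}.\tag{S9}$$

The construction patches local interpolants, as in weighted Jackson theorems [25].

Put $\eta=\min(t,1)/\Lambda$, so that $K\eta\ge\Lambda$, and let $B=\lceil1/\eta\rceil$. Parametrize $[-L,L]$ by $L\cos\theta$. Take a partition of unity on the circle by translates of a rescaled smooth bump with spacing $\pi/B$, and combine the bumps related by $\theta\to-\theta$. This gives even functions $\chi_0,\dots,\chi_B\ge0$ with sum one. On $[0,\pi]$, $\chi_b$ is supported in the window $|\theta-b\pi/B|\le\pi/B$.

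The Fourier coefficients of $\chi_b$ are $O_A(\eta(1+|l|\eta)^{-A})$ for every $A$. Truncation at degree $K/2$ therefore gives a polynomial $\pi_b(y)$ whose uniform distance from $\chi_b$ is smaller than every power of $1/n$.

Fix a window, and let $s\ge c\eta$ be the maximum of $\sin\theta$ on it. Its length in the variable $y$ is $\ell\le Cs\eta$. Since $L-2\le K^{-2}\ll\eta^2$, its $\mu$-mass is at least $cs^2\eta$. Equation (S2) gives $n\eta^3\ge c\Lambda^6$. By rigidity, the window thus contains $N_b\ge cns^2\eta$ levels, and

$$\ell^2/N_b\le C\eta/n.$$

Fix an integer $r$. Average Eq. (S7) over the $r$-element sets of levels in the window. This produces one such set $J$ with

$$f[J\cup\{i\}]^2\le C_r(n/t)^{r+1}N_b^{-r}$$

for every other level $i$ in the window. Let $g_b$ be the polynomial of degree less than $r$ that interpolates $f$ on $J$. The interpolation remainder formula and $1/t\le n$ give, throughout the window,

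$$|f_i-g_b(y_i)|^2\le C_r\frac nt\Big(\frac{n\ell^2}{tN_b}\Big)^r\le C_rn^2\Lambda^{-r}.$$

Choose $r$, depending only on $\delta$, so that this is at most $n^{-22}$. Newton's formula and Eq. (S7) also give $|g_b|\le C_rn^r$ on all of $[-L,L]$.

Set $g=\sum_b\pi_bg_b$. Equation (S9) follows from

$$f_i-g(y_i)=\sum_b\chi_b(y_i)\big(f_i-g_b(y_i)\big)+\sum_b(\chi_b-\pi_b)(y_i)\,g_b(y_i).$$

*Step 2: coefficients.* Write $g=\sum_{j=1}^Kc_jU_{j-1}$. From $\Gamma\ge1/2$, Eq. (S9) and the terms $|I|=1$ in Eq. (S7),

$$\sum_jc_j^2\le\frac2n\sum_iw_ig(y_i)^2\le\frac Ct.\tag{S10}$$

Now suppose that $t\ge1$, so that $K=\Lambda^2$. Since $g[y,y']=\sum_{a,b}c_{a+b+2}U_a(y)U_b(y')$ and $\Gamma\otimes\Gamma\ge1/4$,

$$\sum_j(j-1)c_j^2\le\frac4{n^2}\sum_{i,l}w_iw_l\,g[y_i,y_l]^2.$$

The pairs with $|y_i-y_l|\ge1/n$ contribute at most $C/t^2$, by Eq. (S9) and the terms $|I|=2$ in Eq. (S7). There are at most $C\Lambda n$ other pairs, including those with $i=l$. For these, Eqs. (S3) and (S10) give $g[y_i,y_l]^2\le\sup|g'|^2\le CK^7/t$. Since $\Lambda K^7=\Lambda^{15}\le n$, we conclude that

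$$\sum_jj\,c_j^2\le C/t\qquad(t\ge1).\tag{S11}$$

*Step 3: integration.* We may assume that $y$ and $y'$ are strictly increasing. Otherwise, mix each with a small multiple of $(\gamma_i)$ and use continuity. Every point of the segment $y(s)=(1-s)y+sy'$ is then rigid with distinct entries. Along it, the modes have derivatives

$$\dot F_j(s)=\sum_i(y_i'-y_i)U_{j-1}(y_i(s)).$$

The $i$th level stays in $H_i=[\gamma_{i-\Lambda},\gamma_{i+\Lambda}]$. A point $z$ lies in at most $2\Lambda+1$ of these intervals, and

$$|H_i|\sqrt{|4-z^2|}\le C\Lambda/n\qquad(z\in H_i).$$

For $H_i\subset[-2,2]$, this follows from $\mu(H_i)=2\Lambda/n$ and the concavity of $\sqrt{4-z^2}$. Every other $H_i$ lies within $C(\Lambda/n)^{2/3}$ of an edge, which gives the same bound. Using Eq. (S3), we get

$$
|\dot F_j(s)-\dot F_j(s')|\le\sum_i|H_i|\int_{H_i}|U_{j-1}'|
\le\frac{C\Lambda^2}n\int_{-L}^L\frac{|U_{j-1}'(z)|\,dz}{\sqrt{|4-z^2|}}\le\frac{C\Lambda^2j^2}n.
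$$

Hence $\dot F_j(s)=F_j(y')-F_j(y)+O(\Lambda^2j^2/n)$. By Eq. (S9),

$$\frac{d}{ds}u(y(s))=\sum_jc_j(s)\dot F_j(s)+O(n^{-9}).$$

The Cauchy–Schwarz inequality with Eq. (S10) or Eq. (S11) gives the two claims. ∎

## IV. Gaussian approximation of the low modes

Let $\mathcal G_1,\mathcal G_2,\dots$ be independent Gaussian variables with

$$\mathbb E\,\mathcal G_j=\frac\nu j\,\mathbf 1_{j\text{ even}},\qquad\operatorname{Var}\mathcal G_j=\frac{|G|}j.\tag{S12}$$

**Theorem S4.** *If $K$ satisfies Eq. (S2), the spectrum can be coupled to these variables so that, with probability tending to one,*

$$\Big(\sum_{j=1}^K|F_j-\mathcal G_j|^2\Big)^{1/2}\le\frac{\Lambda^5K^{5/2}}n.\tag{S13}$$

*Proof.* We use the idea of Lambert, Ledoux and Webb [26] that the modes are approximate eigenfunctions of the generator of the eigenvalue diffusion.

Consider first one block, and write its size as $n\times m$. Let the standard Gaussian coordinates $\xi$ of the underlying matrix evolve by the stationary process $d\xi=-\frac12\xi\,d\tau+d\mathcal B$. The singular values have orthonormal gradients, so $\nabla y_i\cdot\nabla y_l=4w_i\delta_{il}/(\beta n)$. On symmetric polynomials of the levels, the generator is therefore

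$$
\mathcal L=\frac2{\beta n}\sum_i\mathcal P^{-1}\partial_i\,\mathcal Pw_i\,\partial_i
=\sum_i\Big[\frac{2w_i}{\beta n}\partial_i^2+\Big(-y_i-2\phi+\frac\phi n+\frac2n\sum_{l\ne i}\frac{w_i}{y_i-y_l}\Big)\partial_i\Big].
$$

Put $U=U_{j-1}$. Symmetrizing the double sum and adding its diagonal gives

$$
\mathcal LF_j=-\sum_i(y_i+2\phi)U(y_i)+\frac1n\sum_{i,l}(wU)[y_i,y_l]+\frac{2/\beta-1}n\sum_iw_iU'(y_i).
$$

Substitute $\sum_i\delta_{y_i}=n\mu+\Xi$, and note that $\int(wU)[y,y']\,d\mu(y')=\phi U_{j-1}(y)+U_{j-2}(y)$. In the first two sums, the part without $\Xi$ is $-n\int(U_j+\phi U_{j-1})\,d\mu=0$. The part linear in $\Xi$ is $-\int T_j\,d\Xi$. Also, $\int U'\,d\sigma=\mathbf 1_{j\text{ even}}$. Thus

$$\mathcal LF_j=-j(F_j-b_j)+R_j,\qquad b_j=\frac{2/\beta-1}j\,\mathbf 1_{j\text{ even}},$$

where

$$R_j=\frac1n\iint(wU)[y,y']\,d\Xi\,d\Xi+\frac{2/\beta-1}n\int wU'\,d\Xi.$$

On rigid spectra, Eqs. (S1) and (S4) give $|R_j|\le C\Lambda^4j^3/n$.

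Each $F_j$ is a polynomial in $\xi$, and $\nabla F_j\cdot\nabla F_l=4\Gamma_{jl}/\beta$. By Itô's formula and Lévy's characterization, there is a $K$-dimensional Brownian motion $B$ with

$$dF_j=\big[-j(F_j-b_j)+R_j\big]d\tau+\frac2{\sqrt\beta}(\Gamma^{1/2}dB)_j.$$

Let $\hat F_j$ solve the same equation with $R_j=0$ and $\Gamma=1$, started independently from its stationary law. At each time, the $\hat F_j$ are independent Gaussians with means $b_j$ and variances $2/(\beta j)$. At time $\tau=n$,

$$
F_j-\hat F_j=e^{-jn}(F_j-\hat F_j)\big|_{\tau=0}+\int_0^ne^{-j(n-\tau)}\Big[R_j\,d\tau+\frac2{\sqrt\beta}\big((\Gamma^{1/2}-1)dB\big)_j\Big].
$$

With probability tending to one, the spectrum is rigid at all times in $[0,n]$. This follows from (K1) on a polynomially fine time grid, Weyl's inequality and the Brownian modulus of continuity. On this event, we may insert the indicator of rigidity into the integrals.

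The initial term is then negligible, and the drift integral is at most $C\Lambda^4j^2/n$. Since $(\Gamma^{1/2}-1)^2\le(\Gamma-1)^2$, the Itô isometry and Eq. (S4) bound the second moment of the stochastic integral by $C\Lambda^4jK^3/n^2$. Summed over $j\le K$, the second moments of the two integrals total at most $C\Lambda^8K^5/n^2$.

Finally, carry out this construction independently in every block. We have $F_j=\sum_\alpha D_\alpha F_j^\alpha$. By Eq. (2), the variables $\mathcal G_j=\sum_\alpha D_\alpha\hat F_j^\alpha$ have the law (S12). Markov's inequality gives Eq. (S13). ∎

## V. Detailed proof of Theorem 1

### A. Lower bounds: parts (a) and (c)

By monotonicity we may assume $k\ge m$. Put $t=nm/(2k)\le n$. Given a spectral test $M$, let $M_N$ be the compression of $M\otimes1$ to the symmetric subspace for $N\ge k$, and let $M_N=0$ for $N<k$.

For a rigid spectrum, the Poisson mean is $(2+o(1))k$. Hence $u(y)$ differs from the acceptance probability of $M$ by $o(1)$. It suffices to couple the two ensembles so that $u(y)-u(y')\to0$ in probability, uniformly in $M$.

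For (a), we have $t\to\infty$. Take $\delta=1/30$, so that $K=\Lambda^2$ satisfies Eq. (S2), and sample the two spectra independently. Since $\mathbb E\,\mathcal G_j^2\le C/j$, Theorem S4 shows that $\sum_{j\le K}F_j^2/j$ is bounded in probability in both ensembles. The second statement of Theorem S3 proves (a).

For (c), we may take $\epsilon<1/3$ and $k=\lceil n^{4/3-\epsilon}m\rceil$. Then $t$ is of order $n^{-1/3+\epsilon}$. Choose $\delta=\epsilon/10$, so that $K=\lceil\Lambda^2/t\rceil$ satisfies Eq. (S2).

The law (S12) is the same for both ensembles. We can therefore couple both spectra to one Gaussian vector. Theorems S3 and S4 then give, with probability tending to one,

$$|u(y)-u(y')|\le\frac{C\Lambda^5K^{5/2}}{n\sqrt t}\le\frac{C\Lambda^{10}}{nt^3}\le Cn^{-2\epsilon}.$$

This proves (c).

### B. Estimation of linear statistics

Let $\tilde w_i=w_i/\bar w$ be the normalized levels, where $\bar w=n^{-1}\sum_iw_i=1+\phi F_1/n$. In the variable $y$,

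$$\tilde y_i=y_i-\zeta w_i,\qquad\zeta=F_1/(n\bar w).\tag{S14}$$

By Theorem S4, $n\zeta$ is bounded in probability.

Fix an integer $J$, divide the copies into $J$ equal batches, and now put $t=2Jnm/k$. In each batch, apply Theorem S1 to $\tilde Y=\operatorname{diag}(\tilde y_i)$ with a symbol $\operatorname{Tr}q(\tilde Y)$. Here $q$ is entire and real on the real axis. The Poisson mean is the known number $k/(2J)$, so the batch suffices with probability tending to one. Any classical processing of the outcomes is a spectral test acting on $a$ alone.

Given the state, the outcome has mean $\operatorname{Tr}q(\tilde Y)$ and variance $\sum_{r\ge1}\mathbb E|Q_r|^2$, provided this sum is finite. Here $Q_r$ is the part of $\operatorname{Tr}q(\tilde Y+E)$ of degree $r$ in $E$. The resolvent expansion and an integration by parts give

$$Q_r=\frac1{2\pi ir}\oint q'(z)\operatorname{Tr}\big[E(z-\tilde Y)^{-1}\big]^r\,dz.\tag{S15}$$

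With $a_i=t\tilde w_i/(n|z-\tilde y_i|^2)$, we claim that

$$\mathbb E\Big|\operatorname{Tr}\big[E(z-\tilde Y)^{-1}\big]^r\Big|^2\le r\Big(\sum_ia_i+r\max_ia_i\Big)^r.\tag{S16}$$

Expand the trace over closed walks $(i_1,\dots,i_r)$. A nonzero Wick pairing reorders the edges of a walk into another closed walk, and has weight $a_{i_1}\cdots a_{i_r}$. The reordering is determined by its starting vertex and by the order of departures from each vertex. There are thus at most $r\prod_vr_v!$ pairings, where $r_v$ counts the visits to $v$.

Now sum $a_{i_1}\cdots a_{i_r}\prod_vr_v!$ over one index at a time. Appending an index to a sequence of length $l$ contributes a factor of at most $\sum_ia_i+l\max_ia_i$. This proves Eq. (S16).

Below we use that total variation distance is lower semicontinuous under convergence in law.

### C. The first threshold: part (b)

Here $t\to0$. Take $q=T_j/j$ for $2\le j\le J$, with the contour $|z|=4$. Only $r\le j$ contributes, and $a_i\le Ct/n$ with probability tending to one. The variance is then $O(t)$, so we learn $F_j(\tilde y)$ with an error that vanishes in probability.

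For $j\ge2$, Eqs. (S4) and (S14) give

$$F_j(\tilde y)-F_j(y)=-n\zeta\,\Gamma_{1j}+O(n\zeta^2)\to0$$

in probability. The estimates therefore converge in law to $(\mathcal G_2,\dots,\mathcal G_J)$. As $J\to\infty$,

$$
\frac1J\sum_{j=2}^Jj\,\mathcal G_j^2\to|G|,\qquad
\frac{\sum_{j\le J,\ j\text{ even}}\mathcal G_j}{\sum_{j\le J,\ j\text{ even}}1/j}\to\nu
$$

in probability. If $(|G|,\nu)\ne(|G'|,\nu')$, the total variation distance between the two limiting vectors thus tends to one with $J$. This proves (b).

### D. The second threshold: part (d)

By (b), we may assume $|G|=|G'|$. Now $tn^{1/3}\to0$. Put $h=n^{2/3}(1+\phi)^{-4/3}$, and define

$$v_i=h(\tilde y_i-2),\qquad v_*=\max_iv_i,\qquad S=\sum_i(1+v_*-v_i)^{-2}.$$

By Eq. (S14), normalization changes the $v_i$ by amounts that tend to zero uniformly, in probability. By (K2), their edge limit is the point measure

$$\mathcal V=\sum_\alpha D_\alpha\sum_{x\in\mathrm{Airy}_{\beta_\alpha}}\delta_{p_\alpha^{-2/3}x},$$

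with independent Airy processes.

*Step 1: $S$ is bounded in probability.* In one block, label the levels so that $w_1>w_2>\cdots$. Write its density as $\mathcal P\propto e^{-\sum_iV(w_i)}\prod_{i<l}(w_i-w_l)^\beta$, where $V$ is convex.

Integrate by parts with the vector field $(w_1-w_2)(\partial_{w_1}-\partial_{w_2})$. The boundary terms vanish, and we obtain

$$
\mathbb E\bigg[\beta\sum_{i\ge3}\frac{(w_1-w_2)^2}{(w_1-w_i)(w_2-w_i)}+(w_1-w_2)\big(V'(w_1)-V'(w_2)\big)\bigg]=2+2\beta.
$$

The second term is nonnegative. Hence $\sum_{i\ge3}(w_1-w_2)^2/(w_1-w_i)^2$ has expectation at most four. This sum is unchanged when $w$ is replaced by $v$. By (K2), the gap between the two largest values of $v$ in the block converges in law to a strictly positive variable. Adding the finitely many blocks proves the claim.

*Step 2: estimation of the edge.* For $1\le l\le J$, take $q(y)=e^{lh(y-2)}$. In Eq. (S15), use the variable $v=h(z-2)$ and deform the contour to the two rays $v=v_*+r+\varrho\,e^{\pm3\pi i/4}$, $\varrho\ge0$.

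On these rays, $|v-v_i|\ge(r+v_*-v_i)/\sqrt2$. It follows that

$$\sum_ia_i+r\max_ia_i\le Ctn^{1/3}S,\qquad\int|q'(z)|\,|dz|\le Ce^{l(v_*+r)}.$$

By Eq. (S16) and Minkowski's inequality, the variance is at most

$$Ce^{2lv_*}\sum_{r\ge1}\big(Ce^{2l}\,tn^{1/3}S\big)^r.$$

This tends to zero in probability, so we learn $\sum_ie^{lv_i}$ with a vanishing error.

The levels with $v_i<-R$ contribute at most $S\sup_{v<-R}(1+v_*-v)^2e^{lv}$ to this sum. By Step 1, this is small in probability for large $R$, uniformly in $n$. The estimates therefore converge jointly in law to $\int e^{lv}\,d\mathcal V$, $1\le l\le J$.

As $l$ ranges over all positive integers, these integrals are the moments of a finite, compactly supported measure in the variable $e^v$. They determine $\mathcal V$. Letting $J\to\infty$, we obtain

$$\liminf\mathcal A(k)\ge d_{\rm TV}(\mathcal V,\mathcal V'),\tag{S17}$$

where the right side is the distance between the two laws.

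*Step 3: the edge determines the block list.* Points from different blocks are almost surely distinct. The multiplicity of a point of $\mathcal V$ thus equals the degeneracy $D$ of its block.

Fix $D$, keep the points of that multiplicity, and apply the map $v\mapsto\sqrt a\,(v+a)/\pi$. By (K3), as $a\to\infty$ they converge to a union of independent $\mathrm{Sine}_{\beta_\alpha}$ processes. These are rescaled to densities $p_\alpha$, and $\alpha$ runs over the blocks with $D_\alpha=D$.

Let $N_1,\dots,N_B$ be the numbers of points of this union in consecutive cells of length $\ell$. For $r=1,2,3$, consider

$$\frac1{B\ell^r}\sum_{b=1}^B\binom{N_b}r.\tag{S18}$$

By (K3), subsets containing two points from the same block contribute an expectation that vanishes as $\ell\to0$, uniformly in $B$. The other subsets give averages of products of independent stationary sequences, whose covariances tend to zero. Their contribution converges in $L^2$ as $B\to\infty$ to $e_r(\{p_\alpha\})$, the $r$th elementary symmetric polynomial. Hence (S18) tends to $e_r(\{p_\alpha\})$ in probability as $B\to\infty$ and then $\ell\to0$.

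These three limits determine $\sum_\alpha p_\alpha^r$ for $r=1,2,3$. Each $p_\alpha$ is one of the three known numbers $2D/(\beta|G|)$ with $\beta=1,2,4$. A Vandermonde system therefore gives the number of blocks of each type $(\beta,D)$.

If the block lists differ, then for some $D$ the two limiting unions of sine processes have total variation distance one. By lower semicontinuity, so do $\mathcal V$ and $\mathcal V'$. Equation (S17) now gives (d), which completes the proof of Theorem 1. ∎
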